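# ON THE NUMBER OF STATES THAT MAKES THE MARGINAL PROBLEM IRREDUCIBLE OVER PRIME GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matúš (1994) reduced the existence of a probability measure with given clique marginals to the maximal prime subgraphs of a graph, and conjectured that no further reduction is possible. We prove this with state spaces of optimal worst-case order. For any $k$ vertices of any noncomplete prime graph there is a projective system, with $O(\sqrt k)$ states per variable, which has no extension but acquires one when any of the $k$ vertices is deleted. The constant does not depend on the graph. A known bound for complete bipartite graphs shows that the order $\sqrt k$ cannot be lowered in general.

## 1. INTRODUCTION

Consider a finite simple graph $G=(N,E)$ with a finite nonempty set $X_i$ of *states* at each vertex. Put $X_I=\prod_{i\in I}X_i$ and call the elements of $X_N$ *configurations*. A system $\mathbf Q$ assigns a probability measure $Q_I$ on $X_I$ to each maximal clique $I$. It is *projective* if any two of its measures have the same marginal on their common coordinates, and then it determines a measure $Q_K$ for every clique $K$. The subsystem $\mathbf Q^J$ consists of the $Q_K$ with $K\subset J$. It is *consistent* if these are marginals of one probability measure on $X_J$, its *extension*.

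A set $L\subset N$ is *prime* if $L-K$ is connected or empty for every clique $K$, including $K=\emptyset$. The graph is prime if $N$ is. Matúš (1994, Lemma 2) showed that a projective $\mathbf Q$ is consistent as soon as $\mathbf Q^L$ is consistent for all maximal prime sets $L$ that are not cliques. The following notions measure how far this can be improved for variables of a given size.

**Definition 1.** *A family $\mathcal B$ of subsets of $N$ is $d$-admissible if a projective system $\mathbf Q$ with all $|X_i|\le d$ is consistent whenever all $\mathbf Q^J$, $J\in\mathcal B$, are.*

**Definition 2.** *For $W\subset N$, a projective system $\mathbf Q$ is $W$-critical if it is inconsistent while $\mathbf Q^{N-w}$ is consistent for every $w\in W$.*

Conjecture 1 of Matúš asks for an $N$-critical system on every noncomplete prime graph, with unrestricted state spaces. These cannot be bounded by a constant: by a theorem of Zambrini Cruzeiro and Gisin (2026), the prime graph $K_{2,k}$ needs a variable with at least $1+\sqrt{k-1}$ states.

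We show that no prime graph is worse by more than a constant factor. If $G$ is prime and not complete, then for every nonempty $W$ there is a $W$-critical system with at most $2\cdot10^4\sqrt{|W|}$ states per variable, however large $G$ may be. Hence the least $d(n)$ that suffices in the conjecture for all graphs on $n\ge4$ vertices satisfies

$$1+\sqrt{n-3}\ \le\ d(n)\ \le\ 2\cdot10^4\sqrt n .$$

Section 2 provides a connected spanning subgraph made of edges of suitable chordless cycles. Section 3 reduces the search for critical systems to a problem of mutual exclusion. Section 4 solves that problem and draws the consequences for admissible families. Earlier work is discussed in Section 5.

## 2. GRAPH-THEORETICAL PRELIMINARIES

The boundary $\partial L$ consists of the vertices outside $L$ with a neighbour in $L$, and $\overline L=L\cup\partial L$. Braces around singletons are omitted. A vertex $v$ is *universal* if $\overline v=N$. A *non-edge* is a pair of distinct nonadjacent vertices, and a *hole* is an induced cycle on at least four vertices. In this section $G$ is prime and has no universal vertex. The proofs are in the Appendix.

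A *side* is a pair $(p,C)$ where $C$ is a connected component of $N-\overline p$. For a non-edge $pv$, let $C(p,v)$ be the component containing $v$ and put $[p,v]=(p,C(p,v))$. At each of its vertices $p$, a hole $Z$ *uses* the side whose component contains the path $Z-\overline p$.

For any side $(p,C)$ the set $\partial C\subset\partial p$ separates $C$ from $p$, so it contains a non-edge. For each non-edge $ab\subset\partial C$, a shortest path from $a$ to $b$ through $C$ forms a hole with $p$. Thus every side is used by some hole.

**Fact A.** If $uv$ is a non-edge and $(u,C)$ is a side with $v\notin C$, then $C$ lies in a component of $N-\overline v$.

Fix a linear order on the subsets of $N$ that extends inclusion. Let $C_p$ be the greatest component of $N-\overline p$ in this order, and fix a non-edge $a_pb_p\subset\partial C_p$. A side $(p,C)$ is *good* if $a_p,b_p\in\partial C$.

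**Fact B.** For every non-edge $uv$, at least one of $[u,v]$ and $[v,u]$ is good.

An edge $pq$ is *good* if it lies on a hole that uses good sides at both $p$ and $q$.

**Lemma 1.** *The good edges form a connected graph on $N$.*

## 3. FACES AND MOVES

Call a function on $X_N$ *additive* if it is a sum of functions each depending only on the coordinates in a clique. A *face* is the zero set $\Lambda$ of a nonnegative additive function $f$. If $g$ is additive and nonnegative on $\Lambda$, then $\Lambda\cap\{g=0\}$ is again a face, defined by $g+Mf$ with $M$ large. We cut down faces by rules of two kinds.

A *local rule* restricts the states at one vertex or at two adjacent vertices. Here $g$ is the indicator of its violation.

A *witness rule* at $v$ requires that if $x_v$ lies in a given set, then $(x_v,x_w)$ lies in a given set $Y_w$ for some $w\in\overline v$. Such a $w$ is a *witness*. The rule yields a face provided that, in each configuration of $\Lambda$, the witnesses form a clique. Indeed, let $e$ indicate the premise and let $r_w$ indicate that $w$ is a witness. The function

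$$g=e\sum_{K\subset\overline v,\ K\text{ a clique}}(-1)^{|K|}\prod_{w\in K}r_w$$

is additive and equals $e\prod_{w\in\overline v}(1-r_w)$ on $\Lambda$.

Now let some states be declared *marked*. A configuration is marked if one of its coordinates is. Two unmarked $x,x'\in\Lambda$ differ by a *move* if there is a marked $y\in\Lambda$ such that the sets $\{i;\ y_i\ne x_i\}$ and $\{i;\ x'_i\ne x_i\}$ are disjoint and joined by no edge.

**Lemma 2.** *Let $\Lambda$ be a face in which no configuration has two marked coordinates, and let $W$ not be a clique. Suppose that unmarked configurations $x^w\in\Lambda$, $w\in W$, are joined to one another by sequences of moves, and that each $x^w$ differs only at $w$ from a marked $y^w\in\Lambda$. Then the clique marginals of some signed measure on $X_N$ form a $W$-critical system.*

**Proof.** Given a move, let $y'$ arise from $x$ by making both the change leading to $y$ and the change leading to $x'$. No clique meets both changed sets, so the differences of point masses $\delta_x-\delta_{x'}$ and $\delta_y-\delta_{y'}$ have the same clique marginals. In particular $f(y')=0$. Thus $y'$ belongs to the set $\Lambda_1$ of marked configurations of $\Lambda$, and it shows that the move can be reversed.

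Take one of the $x^w$ for $x$ and put

$$\mu=\frac{1}{|\Lambda_1|-\varepsilon}\Big(\sum_{y\in\Lambda_1}\delta_y-\varepsilon\,\delta_x\Big).$$

Let $w\in W$. Without changing clique marginals, $\delta_x$ can be replaced by $\delta_{x^w}$ plus a sum of terms $\delta_y-\delta_{y'}$ with $y,y'\in\Lambda_1$. On cliques omitting $w$ we can further replace $\delta_{x^w}$ by $\delta_{y^w}$. For small $\varepsilon>0$ these replacements turn $\mu$ into a probability measure. Every clique omits some $w\in W$. Hence the clique marginals of $\mu$ form a projective system $\mathbf Q$ of probability measures, and each $\mathbf Q^{N-w}$, $w\in W$, is consistent.

An extension of $\mathbf Q$ would give every additive function the same integral as $\mu$ does. Integrating $f$, we see that it would be carried by $\Lambda$. Yet the mean number of marked coordinates would be $|\Lambda_1|/(|\Lambda_1|-\varepsilon)>1$. ∎

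A face remains a face when states are discarded. We may therefore keep only the states that occur in the $x^w$, the $y^w$ and the triples $x,x',y$ of the moves employed.

## 4. CRITICAL SYSTEMS

Until the Theorem, $G$ is prime without universal vertices, $W$ is not a clique, and $m=\lceil\sqrt{|W|}\,\rceil$. We build a face in which the right to be marked travels along a tree. Pointers record its position. Signals filling the components of $N-\overline p$ prevent nonadjacent vertices from being marked together. A vertex with many children stores only half of a child's address, which accounts for the square root.

By Lemma 1 there is a tree $T$ of good edges that contains $W$ and has all its end vertices in $W$. Root it at an end vertex and call the childless vertices leaves. For each edge $pq$ of $T$ fix a hole showing that it is good. Let $(p,C_{pq})$ be the side this hole uses at $p$, and let $u_{pq}$ be the neighbour of $p$ on it other than $q$. The hole passes through $u_{pq},p,q,u_{qp}$ in this order, and

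$$u_{pq}\in\partial p-\overline q,\qquad u_{qp}\in C_{pq},\qquad u_{pq},a_p,b_p\in\partial C_{pq}.\tag{1}$$

The *parity* of $pq$ is that of the depth of its lower end. The *colour* $c_{pq}$ records this parity and whether $q$ is the parent or a child of $p$. There are four colours.

A vertex of $T$ is *light* if its subtree has fewer than $m$ leaves. Split the light children of each vertex $p$ into *groups* of exactly $m$ members, numbered $1,\dots,m$, leaving fewer than $m$ of them over. Call $p$ the *head* of these groups. A head is not light, so the subtrees of group members contain no heads and are pairwise disjoint. Since $T$ has at most $m^2$ leaves, there are at most $m$ groups, and each vertex has fewer than $2m$ ungrouped children. Put $R_p=(N-\overline p)\cup b_p$.

The state of a vertex has the following parts.

- A *pointer*, present only on $T$. It has an upper entry, a lower entry, or both. The upper entry names the parent. The lower entry names an ungrouped child or, at a head, may be a number from $1,\dots,m$.
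- A *tag*: a group, or none.
- A *rank* $0$, $1$ or $2$, and a *switch*, on or off. A vertex is *active* if its rank is positive or its switch is on. Only vertices of $T$ may be active.
- A *signal*: blank, neutral, or a colour.
- A *filter*: a parity, or none.
- A *mark*: own, neutral, a colour, or none. The state is marked unless this part is none.

Let $\Lambda$ be the set of configurations obeying the rules below. Adjacency refers to $G$ unless $T$ is mentioned.

**(R1)** If $v\ne b_p$ has a tag with head $p$, then all neighbours of $v$ in $R_p$ have that tag. If the lower entry of $p$ is a number $s$, then $b_p$ has a tag $t$ with head $p$.

In the latter case we say that $p$ *points to* the $s$-th member of $t$. Other entries point to the vertices they name.

**(R2)** Let $q$ be a child of $p$. If $q$ has a lower entry, then $p$ has no upper entry. If $q$ has no upper entry, then $p$ is inactive. If $q$ is active or has a lower entry, then $p$ points to $q$. When $q$ is the $s$-th member of a group $t$, this pointing is required in the form: $p$ has the entry $s$ and $u_{qp}$ has the tag $t$.

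**(R3)** If $p$ has two entries, then it has rank $2$ and $b_p$ has a filter. The ranks at the ends of an edge of $T$ sum to at most $2$.

**(R4)** Nonblank signals at adjacent vertices are equal. If $v$ has a filter, every colour signalled by a neighbour of $v$ has that parity.

**(R5)** No two adjacent vertices are marked. If $v$ has the own mark, its rank is positive and the switches of its neighbours in $T$ are off. If $v$ is marked neutral or by a colour, all nonblank signals on $\overline v$ equal that mark.

**(R6)** If the signal of $v$ is blank, some vertex of $\overline v$ has positive rank.

**(R7)** If $v$ is marked neutral, then $v=a_p$ for some $p$ of rank $2$. If $v$ is marked by a colour, then there is an edge $pq$ of $T$ such that the colour is $c_{pq}$, $v=u_{pq}$, and $p$ has its switch on and points to $q$. When $q$ is the $s$-th member of a group $t$ with head $p$, this pointing is required in the form: $p$ has the entry $s$ and $v$ has the tag $t$.

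By (R1) and (1), a tag with head $p$ held anywhere on $\overline{C_{pq}}$ is also held by $b_p$. So the special forms in (R2) and (R7) do imply that $p$ points to $q$.

**Lemma 3.** *The set $\Lambda$ is a face, and none of its configurations has two marked coordinates.*

**Proof.** Rules (R1)–(R5) are conjunctions of local rules. Consider a configuration obeying them. By (R2), the vertices with a lower entry form a path from the root, and only its last vertex can have an upper entry. This last vertex points along one or two edges of $T$, which we call *central*. By (R2) again, each active vertex is an end of a central edge and points only along central edges.

By (R3), the vertices of positive rank form a clique. A vertex of rank $2$ is the only vertex of positive rank and lies on every central edge. The central edges, taken in both directions, have distinct colours. Hence the witnesses in (R6) form a clique, and each mark has at most one witness in (R7). Thus $\Lambda$ is a face.

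Suppose that two vertices are marked in a configuration of $\Lambda$. They are nonadjacent by (R5).

Assume first that no vertex has rank $2$. Then there is a single central edge $pq$. The possible marks are the own mark at $p$ or $q$, the colour $c_{pq}$ at $u_{pq}$, and $c_{qp}$ at $u_{qp}$. The marks at $p$ and $u_{qp}$ make opposite demands on the switch of $q$, and symmetrically for $q$ and $u_{pq}$. So the two vertices are $u_{pq}$ and $u_{qp}$. The hole joins them through a nonempty path outside $\overline p\cup\overline q$. By (R6) and (R4) the signal on this path is nonblank and constant. By (R5) it equals both $c_{pq}$ and $c_{qp}$, a contradiction.

Now let $p$ have rank $2$. The possible marks are the own mark at $p$, the neutral mark at $a_p$, and, for central edges $pq$, the colours $c_{pq}$ at $u_{pq}$ and $c_{qp}$ at $u_{qp}$. The own mark excludes each of the others, by adjacency or by a switch. For a central edge $pq$ the signal on $C_{pq}$ is nonblank and constant. By (1) and (R5), each of the marks neutral, $c_{pq}$, $c_{qp}$ must equal this signal, so at most one of the three occurs.

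The two marks are therefore colours of different central edges $pq$ and $pq'$, and have different parities. These colours are signalled on $C_{pq}$ and $C_{pq'}$, both of which contain neighbours of $b_p$. But $b_p$ has a filter by (R3), contradicting (R4). ∎

For an ordered pair $p,q$ adjacent in $T$, define an unmarked configuration $x(p,q)\in\Lambda$ as follows. Each pointer has a single entry, directed towards the edge $pq$, with $p$ and $q$ pointing to each other. If the lower end of $pq$ lies in the subtree of a member of a group $t$ with head $h$, then all of $R_h$ has the tag $t$. There are no other tags and no filters. The only active vertex is $p$, with rank $1$ and its switch on. The signal is blank on $\overline p$ and equals $c_{pq}$ elsewhere.

**Lemma 4.** *All configurations $x(p,q)$ are joined by sequences of moves. These moves use fewer than $10^4m$ states at each vertex, even if every value of the mark is counted.*

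**Proof.** Every configuration described below obeys the rules. In each of them at most one group occurs as a tag, and it covers $R_p$ whenever its head $p$ points to one of its members $q$. So when marking $u_{pq}$ we can give it the tag that (R7) may require, and we do this without further mention.

The following changes between unmarked configurations of $\Lambda$ are moves.

(a) *Any change outside $\overline p$, if $p$ has positive rank and its neighbours in $T$ have their switches off.* To obtain $y$, give $p$ the own mark.

(b) *Any change at $q$, if $p$ has its switch on and points to $q$, all nonblank signals on $\overline q$ equal $c_{pq}$, and every filter is the parity of $pq$.* To obtain $y$, turn all nonblank signals into $c_{pq}$ and mark $u_{pq}$ by $c_{pq}$. This alters nothing on $\overline q$.

(c) *Any change at $b_p$, if $p$ has rank $2$ and all nonblank signals are neutral.* To obtain $y$, mark $a_p$ neutral.

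We first reverse an edge. Starting from $x(p,q)$, give $q$ rank $1$ by (b). By (a), make the signals on $\overline q-\overline p$ blank and the remaining nonblank signals neutral. Then switch $q$ on by (b). The result is symmetric in $p$ and $q$, so $x(p,q)$ is joined to $x(q,p)$.

Next, say that an unmarked configuration *rests at* $p$ if $p$ is the only active vertex, has positive rank and its switch on, and the signal is blank on $\overline p$ and neutral elsewhere.

(d) *Two configurations resting at $p$ and differing only at $p$ are joined, provided that in both $p$ points to a vertex $v$ and every filter is the parity of $pv$.*

To see this, in each of the two turn the nonblank signals into $c_{pv}$ by (a), and switch $v$ on by (b). The results differ only at $p$. Since $v$ points to $p$ and the signals on $\overline p$ are blank, (b) applies with $v,p$ in place of $p,q$.

Now let $p$ have a parent $o$ and a child $q$. We pass from $x(p,o)$ to $x(p,q)$.

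1. Make the nonblank signals neutral by (a). Raise the rank of $p$ to $2$ by (d) with $v=o$.
2. By (c), give $b_p$ the parity of $po$ as its filter.
3. If $q$ belongs to a group $t$, then $p$ is a head and no tags are present. In that case give the tag $t$ to $b_p$ by (c), and then to $N-\overline p$ by (a).
4. Add the lower entry for $q$ to the pointer of $p$, by (d) with $v=o$.
5. Change the filter to the parity of $pq$ by (c).
6. Remove the upper entry of $p$ by (d) with $v=q$. Remove the filter by (c).
7. Lower the rank of $p$ to $1$ by (d) with $v=q$. Turn the nonblank signals into $c_{pq}$ by (a).

Together with the reversals, this joins all the $x(p,q)$.

It remains to count states. A pointer has fewer than $3m$ possible lower entries, hence fewer than $6m$ values. A tag $t$ with head $h$ is never held by $h$. It occurs only while the central edges are incident with $h$ or lie in the subtrees of members of $t$. At such times every other vertex of $T$ outside these subtrees points towards $h$, so its pointer is determined by $t$.

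Each vertex lies in the subtrees of at most one group. It therefore uses at most $6m$ pairs of pointer and tag with no tag, at most $6m$ with the tag of that group, and at most $m$ others. Rank, switch, signal, filter and mark have $3\cdot2\cdot6\cdot3\cdot7=756$ joint values, and $756\cdot13m<10^4m$. ∎

**Theorem.** *Let $G$ be a prime graph that is not complete, and let $W\subset N$ be nonempty. There is a $W$-critical system with $|X_i|\le2\cdot10^4\sqrt{|W|}$ for all $i\in N$.*

**Proof.** Let $U$ be the set of universal vertices and $N'=N-U$. The graph induced on $N'$ is prime and has no universal vertex. Choose a nonclique $W'\subset N'$ containing $W-U$ with $|W'|\le|W|+1$, and apply the construction to $N'$ and $W'$. Then $m\le2\sqrt{|W|}$.

For $w\in W'$ take $x^w=x(w,q)$ with any neighbour $q$ in $T$, and obtain $y^w$ by giving $w$ the own mark. Lemmas 2–4 provide a signed measure $\mu$ on $X_{N'}$ whose clique marginals form a $W'$-critical system $\mathbf Q$ of the required size. This finishes the proof if $U$ is empty.

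Otherwise put $X_i=\{0,1\}$ for $i\in U$. Let $\rho$ be uniform on the configurations with $x_U\ne\mathbf 1$, and set

$$\nu=\varepsilon\,\delta_{\mathbf 1}\otimes\mu+(1-\varepsilon)\rho .$$

Its clique marginals are probability measures. They have no extension, because conditioning one on $x_U=\mathbf 1$ would extend $\mathbf Q$. After deleting $w\in W'$, they are extended by replacing $\mu$ with an extension of $\mathbf Q^{N'-w}$. For $w\in U$ the marginal of $\rho$ on $N-w$ is strictly positive, so that of $\nu$ is nonnegative for small $\varepsilon>0$. ∎

**Corollary.** *Let $L$ be a prime set of any graph, not a clique. Let $k\ge1$ be an integer, $d\ge2\cdot10^4\sqrt k$, and let $\mathcal B$ be $d$-admissible. Then any set of at most $k$ vertices of $L$ lies in a member of $\mathcal B$. If no member contains $L$, then $|\mathcal B|>k$.*

**Proof.** For a nonempty $W\subset L$ with $|W|\le k$, take a $W$-critical system on $L$ and give each other vertex a single state. The resulting system is inconsistent, but it is consistent on every set not containing $W$. This proves the first assertion. If $\mathcal B$ had at most $k$ members and none contained $L$, choosing a vertex of $L$ outside each member would contradict it. ∎

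Hence for $d\ge2\cdot10^4\sqrt{|N|}$ a family is $d$-admissible exactly when every maximal prime set that is not a clique lies in one of its members. This is the description predicted by Matúš.

The constant has not been optimized, and the Theorem says nothing about small state spaces such as binary ones. We leave the exact threshold open.

**Problem.** *Does every noncomplete prime graph carry a $W$-critical system with at most $d\ge2$ states per variable whenever $|W|\le(d-1)^2+1$?*

## 5. COMMENTS

**5.1. Discussion of references.** Vorob'ev (1962) determined when projectivity implies consistency. For graphs, the obstructions are the holes. A system built on one hole is critical only for the vertices of that hole, so this does not answer the question of Matúš (1994).

The closest results concern Bell inequalities, where $G$ is complete bipartite. Pironio (2014) showed that on $K_{2,k}$, with the two vertices of the small class binary, the four-cycles decide consistency. He also found a facet of the marginal polytope involving all variables when these two vertices have $2$ and $k$ states. Zambrini Cruzeiro and Gisin (2026) proved that if one class has $r\ge2$ vertices with $d\ge2$ states each, it suffices to test $d^r-r(d-1)$ vertices of the other class at a time, and that this number is exact. Our contribution is the construction for arbitrary prime graphs.

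Several ingredients are familiar. Our faces are the facial sets of log-linear models; see Eriksson et al. (2006) and Wang et al. (2019). The exchange in Lemma 2 is the usual quadratic relation of a Markov field (Geiger et al., 2006). Sides are the vertices of the knotting graph of Gallai (1967), taken for the complement of $G$. Pointers directed along a tree towards a privileged position come from the mutual exclusion algorithm of Raymond (1989).

**5.2. Example.** The division of an address into a number and a tag is easiest to see on a complete bipartite graph. Let one class be $\{u,v\}$, with states $0,\dots,m$, the state $0$ being marked. Let the other consist of binary vertices $z$ and $w_{st}$, $1\le s,t\le m$. The state $1$ of $w_{st}$ is marked and requires $x_u=s$ and $x_v=t$. Further, $x_u=0$ requires $x_z=0$, and $x_v=0$ requires $x_z=1$.

These local rules allow at most one mark. Marking $w_{st}$ permits a move at $z$, marking $u$ a move at $v$, and marking $v$ a move at $u$. Thus all unmarked configurations are joined, and Lemma 2 gives an $(N-z)$-critical system. Here $m+1$ states serve $m^2$ vertices $w_{st}$.

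**5.3. Comparison with the bipartite bound.** For completeness we recall the argument of Zambrini Cruzeiro and Gisin for $K_{2,k}$, $k\ge2$, with small class $\{u,v\}$. For each $w$ in the other class let $M_w$ be the convex set of $\{u,v\}$-marginals of extensions of $\mathbf Q^{\{u,v,w\}}$. These sets lie in the affine space of tables with fixed row and column sums, of dimension at most $(d-1)^2$. A common point yields an extension of $\mathbf Q$, with the other variables conditionally independent given $x_u,x_v$. By Helly's theorem it suffices to test $(d-1)^2+1$ vertices $w$ at a time.

So if $W$ consists of $(d-1)^2+2$ vertices of the large class, the family $\{N-w;\ w\in W\}$ is $d$-admissible. Since $K_{2,k}$ is prime, the Theorem and both assertions of the Corollary are best possible up to the constant.

**5.4. Comparison with parity systems.** If the number of states is of no concern, the conjecture has a short proof from the parity equations of Tseitin (1968), which Atserias and Kolaitis (2020) used for Vorob'ev's theorem. Put a bit on each edge, and prescribe at each vertex the parity of its incident bits, with odd total. The state of a vertex is its vector of incident bits.

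For a clique $K$, let $Q_K$ be uniform on the assignments to edges meeting $K$ that satisfy the equations at $K$. The full set of equations has no solution. But if $w\notin K$, then $N-K$ is connected and contains $w$, so all these assignments extend, in equally many ways, to solutions of the equations at $N-w$. The system is therefore $N$-critical.

This uses $2^{\Delta-1}$ states, where $\Delta$ is the maximum degree. In terms of $\Delta$, the construction of Section 4 carried out without forming groups has fewer than $2\Delta$ pointer values, and so needs fewer than $1512\,\Delta$ states.

## 6. APPENDIX

**Proof of Fact A.** Since $v\notin\overline u$, a neighbour of $v$ in $C$ would put $v$ in $C$. Thus the connected set $C$ avoids $\overline v$. ∎

**Proof of Fact B.** The assertion is clear if $v\in C_u$ or $u\in C_v$. Otherwise Fact A shows that each of $C_u,C_v$ is at most the other in the fixed order, so they coincide. Then $a_u$ and $b_u$ are adjacent to both $u$ and $v$, and hence lie in $\partial C(u,v)$. ∎

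**Proof of Lemma 1.** Let $\Gamma$ be the graph of good edges on $N$. By Fact B, the vertices at which a hole $Z$ uses a side that is not good form a clique. The remaining vertices of $Z$ are connected by good edges, so they lie in one component $\gamma(Z)$ of $\Gamma$. Fact B also shows that two holes with a common non-edge have the same $\gamma$. We shall twice use the observation that two non-edges either intersect, or both meet a third non-edge on their four vertices, or together form a hole of length four.

*Step 1. All holes using a given side $(p,C)$ have the same $\gamma$.*

If the side is good, these components all contain $p$. Otherwise $[q,p]$ is good for every $q\in C$, so $Z\cap C\subset\gamma(Z)$ for every such hole $Z$. The component $\gamma(Z)$ depends only on the non-edge $ab\subset\partial C$ formed by the neighbours of $p$ on $Z$; denote it by $\gamma_{ab}$. Two such non-edges forming a hole give the same component. By the observation, it suffices to compare $\gamma_{ab}$ and $\gamma_{ab'}$ with $b\ne b'$.

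Take a minimal connected $D\subset C$ with $a,b,b'\in\partial D$, and choose both holes through $D$. If $a$ has only one neighbour in $D$, that neighbour lies in both components. Otherwise $|D|\ge2$. By minimality, two end vertices of a spanning tree of $D$ must then be the only neighbour $q$ of $b$ and the only neighbour $q'$ of $b'$ in $D$. Thus $q\in\gamma_{ab}$ and $q'\in\gamma_{ab'}$.

A shortest path from $q$ to $q'$ in $D$ forms a hole $Z'$ with $b$ and $b'$, the vertex $p$ being added if $bb'$ is a non-edge. At $q$ this hole uses $[q,b']=[q,p]$, which is good, and likewise at $q'$. Hence $\gamma_{ab}=\gamma(Z')=\gamma_{ab'}$.

We may now write $\gamma[p,v]$ for the component belonging to the side $[p,v]$.

*Step 2. If $u,v,w$ are distinct and pairwise nonadjacent, $v\notin C(u,w)$ and $u\notin C(v,w)$, then $\gamma[u,v]=\gamma[u,w]$.*

By Fact A, $C(u,w)=C(v,w)$. Take a non-edge $ab$ in the boundary of this set. The hole $u,a,v,b$ uses $[u,v]$ and shares $ab$ with a hole using $[u,w]$.

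*Step 3. For every non-edge $uv$ we have $\gamma[u,v]=\gamma[v,u]$.*

Let $A$ be a maximal connected subset of $N-\overline v$ that contains $u$ and satisfies $\gamma[p,v]=\gamma[u,v]$ for all $p\in A$. Let $B$ be the component of $N-\overline A$ containing $v$. The separating set $\partial B\subset\partial A$ contains a non-edge $ab$. Shortest paths from $a$ to $b$ through $A$ and through $B$ form a hole $Z$. At any $p\in Z\cap A$ it uses $[p,v]$, so $\gamma(Z)=\gamma[u,v]$.

Suppose that $a\notin\overline v$. If $b\in C(a,v)$, then $Z$ uses $[a,v]$. Otherwise $b\notin\overline v$ too. Then either $a\in C(b,v)$ and $Z$ uses $[b,v]$, or Step 2 gives $\gamma[a,v]=\gamma[a,b]=\gamma(Z)$. In every case $a$ or $b$ could be added to $A$, a contradiction.

Hence $a$, and by symmetry $b$, is adjacent to $v$. We can take $a,v,b$ as the path through $B$. Then $Z$ uses $[v,u]$, as required.

*Step 4. All non-edges have the same $\gamma$.*

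By Step 3 and the observation, it suffices to compare $\gamma[u,v]$ with $\gamma[u,w]$. We may assume $C(u,v)\ne C(u,w)$, so $vw$ is a non-edge. If $u\notin C(v,w)$ or $u\notin C(w,v)$, Step 2 applies. Otherwise $[v,u]=[v,w]$ and $[w,v]=[w,u]$, and Step 3 gives the equality.

Finally, each vertex $p$ lies in the component belonging to its good side $(p,C_p)$. By Step 4 these components coincide. ∎
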